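# Boosting and All Other Unitarily Invariant Algorithms Saturate on Rough Designs for Matérn and Spline Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

With a kernel of Sobolev order $m$ in dimension $d$, the squared error of kernel ridge regression (KRR) saturates at the rate $n^{-4m/(4m+d)}$. Boosting is known to improve on this rate under source conditions, which involve the input distribution as well as the target. We prove that, for Matérn and spline kernels and Gaussian noise, no algorithm that sees only the empirical risk and the Hilbert space structure can improve on it uniformly over input densities bounded above and below by suitable constants. For every nonzero target in the range of the integral operator and every large $n$, one such density makes all these algorithms saturate, even if they are designed for that target and that density. No shape is imposed on the spectral filter, so the result covers boosting with arbitrary adaptive steps and aggregation, conjugate gradients, and thresholding of principal components. For a Baire-generic fixed density, the exponent cannot be improved either. The proof uses Anderson localization to split the bias of KRR among many principal components, each no larger than the noise.

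**Keywords:** learning theory, boosting, saturation, integral operator, Anderson localization

## 1. Introduction

Kernel methods estimate a regression function $f_\rho$ from a sample $D=\{(x_i,y_i)\}_{i=1}^n$ by reducing the empirical risk over a reproducing kernel Hilbert space $\mathcal H_K$. The basic example, kernel ridge regression (KRR), has a well-known defect. If the eigenvalues of the integral operator $L_K$ decay like $j^{-1/s}$, its squared error is at best of order $n^{-2/(2+s)}$, however regular a nonzero target may be (Li et al., 2023). This is called saturation.

Boosting is a standard remedy (Bühlmann and Yu, 2003). Write $K_x=K(\cdot,x)$ and

$$L_{K,D}f=\frac1n\sum_{i=1}^n f(x_i)K_{x_i},\qquad b_D=\frac1n\sum_{i=1}^n y_iK_{x_i}.$$

Fitting KRR to the current residuals $k$ times gives boosted KRR (BKRR):

$$f^{(0)}_{D,\lambda}=0,\qquad f^{(k)}_{D,\lambda}=f^{(k-1)}_{D,\lambda}+(L_{K,D}+\lambda I)^{-1}\big(b_D-L_{K,D}f^{(k-1)}_{D,\lambda}\big).\tag{1}$$

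Lin, Lei and Zhou (2019) proved that suitably tuned BKRR has squared error of order $n^{-2r/(2r+s)}$ when $f_\rho$ lies in the range of $L_K^r$, for every $r\ge1/2$.

For $r\le1$, this range is the same for all input densities that are bounded above and below. For $r>1$ it depends on the density. One may therefore ask whether some way of boosting KRR overcomes saturation for a given smooth target on all such densities.

Showing that (1) fails would not settle the question. A booster can choose penalties and step sizes from the residuals, combine its iterates with coefficients of either sign, and select individual principal components. In this way it can remove a large bias that is carried by a few components.

This paper gives a negative answer for all such procedures at once, for Matérn and spline kernels with Gaussian noise. The procedures have one property in common: they use the sample only through $(L_{K,D},b_D)$, and they commute with the unitary maps of $\mathcal H_K$. Our first main result is that, for each nonzero target with $r\ge1$, the best algorithm with this property has error of order exactly $n^{-2/(2+s)}$ on the worst density between $1/B$ and $B$, where $B$ is a large enough constant. KRR is therefore rate optimal in the whole class, target by target. Our second main result shows that the exponent is also optimal for a generic fixed density. A third result covers selection among exponentially many candidates of moderate norm, for example by cross-validation.

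The main tool is a design with heavy clusters on a lattice, which open a gap in the spectrum of $L_K$, and light clusters of random mass, which fill the gap with localized modes.

## 2. Main Results

Fix a real number $m>d/2$ and put $s=d/(2m)<1$. A *symbol* is an even function $a\in C^\infty(\mathbb R^d)$ such that

$$a(\xi)\ge c(1+|\xi|)^{2m},\qquad |\partial^\alpha a(\xi)|\le C_\alpha(1+|\xi|)^{2m-|\alpha|}\quad\text{for all }\alpha.\tag{2}$$

Throughout the paper, $K$ is of one of three types.

- **(K1)** $\mathcal X$ is the closure of a bounded Lipschitz domain and $K(x,x')=(2\pi)^{-d}\int e^{\mathrm i\xi\cdot(x-x')}a(\xi)^{-1}d\xi$. This includes all Matérn kernels, and in particular the Laplace kernel.
- **(K2)** $\mathcal X=\mathbb T=\mathbb R^d/\mathbb Z^d$ and $K(x,x')=\sum_{\nu\in\mathbb Z^d}e^{2\pi\mathrm i\nu\cdot(x-x')}a(2\pi\nu)^{-1}$.
- **(K3)** $\mathcal X=[0,1]$, $m$ is an integer, and $\|f\|_K^2=\sum_{j<m}f^{(j)}(0)^2+\int (f^{(m)})^2$. Here we set $a(\xi)=1+\xi^{2m}$. The case $m=1$ is the kernel $1+\min(x,x')$ used by Lin et al. (2019).

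In each case $\mathcal H_K=H^m(\mathcal X)$ with equivalent norms.

Let $\mathcal P_B$ be the set of probability densities $p$ on $\mathcal X$ with $1/B\le p\le B$. The inputs are independent with density $p\in\mathcal P_B$, and $y_i-f_\rho(x_i)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs, with $\sigma>0$. We write

$$\|f\|_\rho^2=\int f^2p,\qquad \|f\|_D^2=\frac1n\sum_if(x_i)^2,\qquad L_Kf=\int K_xf(x)p(x)\,dx.$$

The target is a fixed function

$$f_\rho=\int_{\mathcal X}K_x\,g(x)\,dx,\qquad 0\ne g\in L^2(\mathcal X).\tag{3}$$

Every nonzero function that satisfies a source condition with $r\ge1$ for some $p\in\mathcal P_B$ has this form. So does every nonzero $C^\infty$ function in case (K2).

### 2.1 Invariant Algorithms

Up to an additive constant, the empirical risk is $\langle f,L_{K,D}f\rangle_K-2\langle f,b_D\rangle_K$.

**Definition 1** *An invariant algorithm is a measurable, possibly randomized rule $f_D=\mathcal A(L_{K,D},b_D)\in\mathcal H_K$ such that $\mathcal A(OLO^*,Ob)$ and $O\mathcal A(L,b)$ have the same law for every unitary operator $O$ on $\mathcal H_K$.*

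Every estimator $\varphi(L_{K,D})b_D$ is invariant if the function $\varphi$ is computed from the eigenvalues of $L_{K,D}$ and the lengths of the projections of $b_D$ on its eigenspaces. No monotonicity, positivity or continuity of $\varphi$ is needed. The class contains:

- BKRR with the stopping rule of Lin et al. (2019);
- every booster that fits KRR to linear combinations of the labels and earlier fits, and chooses penalties, steps, stopping time and final weights from inner products of these objects and the eigenvalues of the kernel matrix;
- gradient methods with momentum or line search, conjugate gradients and partial least squares;
- principal component regression and thresholded spectral algorithms (Guo et al., 2017);
- any of these tuned by a discrepancy principle, generalized cross-validation or marginal likelihood.

Define

$$\mathcal R_n(p)=\inf_{\mathcal A\text{ invariant}}\mathbb E\|f_D-f_\rho\|_\rho^2.$$

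The infimum is taken after $p$, $f_\rho$, $\sigma$ and $n$ are fixed, so the algorithm may be designed with full knowledge of them.

### 2.2 Optimal Learning Rates

In the theorems below, $B\ge B_0$, where $B_0$ depends only on $K$ and $\mathcal X$. The positive constants $c,C,n_0$ depend only on $K,\mathcal X,B,\sigma$ and $f_\rho$.

**Theorem 2** *Assume (3). For every $n\ge n_0$ there is a density $p_n\in\mathcal P_B$ with*

$$\mathcal R_n(p_n)\ge c\,n^{-2/(2+s)}.\tag{4}$$

*Conversely, for every $k\ge1$ and $\lambda=k\,n^{-1/(2+s)}$,*

$$\sup_{p\in\mathcal P_B}\mathbb E\|f^{(k)}_{D,\lambda}-f_\rho\|_\rho^2\le C\,n^{-2/(2+s)}.\tag{5}$$

The upper bound is classical in substance, and $k=1$ is KRR. The new statement is (4).

**Remark 3** The obstruction is not a lack of information in the sample. In case (K2), a target in $H^\beta$ with $\beta>2m$ can be learned at the faster rate $n^{-2\beta/(2\beta+d)}$ on all of $\mathcal P_B$ by using a kernel of order $\beta$ (Caponnetto and De Vito, 2007). Theorem 2 says that with the kernel $K$, an invariant algorithm cannot reach this rate even for $f_\rho\equiv1$.

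The density in Theorem 2 changes with $n$. For a fixed density we have the following sharp statement.

**Theorem 4** *Assume (3). For every $p\in\mathcal P_B$, $\mathcal R_n(p)=o(n^{-2/(2+s)})$. On the other hand, for any positive sequence $\epsilon_n\to0$, the densities satisfying*

$$\limsup_{n\to\infty}\frac{\mathcal R_n(p)}{\epsilon_n\,n^{-2/(2+s)}}=\infty$$

*contain a dense $G_\delta$ subset of the complete metric space $(\mathcal P_B,\|\cdot\|_{L^1})$.*

### 2.3 Model Selection

Hold-out and cross-validation use more than the empirical risk. The next theorem covers them, and any other way of choosing from a list.

**Theorem 5** *Assume (3), and let $n\ge n_0$ and $p=p_n$. Fix any list of at most $\exp(c\,n^{s/(2+s)})$ invariant algorithms. With probability at least $1-n^{-2}$, all their outputs satisfy $\|f_D-f_\rho\|_D^2\ge c\,n^{-2/(2+s)}$. On the same event, all outputs with $\|f_D\|_K^2\le n^{s/(2+s)}$ satisfy $\|f_D-f_\rho\|_\rho^2\ge c\,n^{-2/(2+s)}$.*

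### 2.4 Energy Hidden in the Noise

Let $(\mu_j,\psi_j)$ be eigenpairs of $L_{K,D}$, with $\{\psi_j\}$ an orthonormal basis of $\mathcal H_K$. The coordinates of the target along the empirical principal components are $\theta_j=\sqrt{\mu_j}\langle f_\rho,\psi_j\rangle_K$. All our lower bounds come from the following fact.

**Theorem 6** *Assume (3), and let $n\ge n_0$ and $p=p_n$. With probability at least $1-n^{-3}$, there is a set $\mathcal S$ of indices with $\mu_j\asymp n^{-1/(2+s)}$ such that*

$$\max_{j\in\mathcal S}\theta_j^2\le \frac Cn,\qquad\sum_{j\in\mathcal S}\theta_j^2\ge c\,n^{-2/(2+s)}.\tag{6}$$

The difficulty is to obtain both inequalities together. On the torus, for instance, take $f_\rho\equiv1$ and a density of period $1/R$. Only eigenfunctions of period $1/R$ enter the expansion of $f_\rho$, and only $O(1)$ of them have eigenvalues of order $R^{-2m}$. Fast oscillation of the density therefore does not by itself spread the target over many components.

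**Remark 7** Our densities are discontinuous and $B_0$ is large. We do not treat uniformly small perturbations of a given density. Algorithms that reweight or subsample the observations, or change the kernel, are in general outside Definition 1.

## 3. Related Work

### 3.1 Boosting and Spectral Algorithms

Higher-order rates were obtained for boosted smoothing splines by Bühlmann and Yu (2003), for boosted Nadaraya–Watson estimators by Park et al. (2009), and for BKRR by Lin et al. (2019). Related results hold for general filters (Bauer et al., 2007; Dicker et al., 2017) and conjugate gradients (Blanchard and Krämer, 2016). In linear regression, Wu et al. (2026) show that gradient descent is within a constant factor of ridge regression and can be polynomially better. These gains rely on a source condition relative to the design, or on regularity of the design. Our results are consistent with them.

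### 3.2 Lower Bounds

The closest result is that of Li et al. (2023), who prove the lower bound $n^{-2/(2+s)}$ for KRR and every nonzero target with $r\ge1$. Their bound holds for a given design and concerns one algorithm. Ours has the same rate and the same condition on the target, chooses the design, and concerns all invariant algorithms.

Lu et al. (2024) study saturation of filters in growing dimension. Velikanov et al. (2024) optimize over filters in models where power laws for the target coefficients are assumed. The limitations that boundary conditions place on splines go back to Rice and Rosenblatt (1983). They play no role here, since our results include the torus.

Deriving lower bounds from rotation invariance is an established idea (Ng, 2004). So is the principle that coordinates below the noise level cannot be recovered (Donoho and Johnstone, 1994). What is new is that a bounded density can force such coordinates on a fixed kernel and a fixed target.

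### 3.3 Localization

Defect modes and localization in spectral gaps of periodic media were studied by Figotin and Klein (1996, 1997). We use the fractional moment method of Aizenman and Molchanov (1993), in its self-avoiding walk form (see Hundertmark, 2008). Lemma 15 is a version of an operator estimate used by Aizenman et al. (2006). The second moment bound in Lemma 13 is in the spirit of Minami (1996). We prove the versions that we need.

## 4. Localized Approximate Eigenfunctions

For an integer $R$, put $N=R^d$ and $\tau=R^{-2m}$. For a cube $Q$, let $Q/2$ and $Q/4$ be the concentric cubes with one half and one quarter of its side. Call a closed cube $Q$ *active* if it lies in the interior of $\mathcal X$, has side at most $1/2$, and $g$ does not vanish almost everywhere on $Q/4$. There are arbitrarily small active cubes.

This section proves the following proposition.

**Proposition 8** *There is $B_1$, depending only on the symbol, with the following property. Let $B\ge B_1$ and let $Q$ be active. For every large $R$ there are a function $q_R:Q\to[1/B_1,B_1]$, a set $Z\subset\{1+l/N:0\le l<N\}$ with $|Z|\ge cN$, and functions $U_z\in\mathcal H_K$, $z\in Z$, such that*

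$$\|(L_K+\tau I)^{1/2}U_z\|_K\le C,\quad \|(L_K+\tau I)^{-1/2}(zL_K-\tau I)U_z\|_K\le\frac CN,\quad |\langle f_\rho,U_z\rangle_K|\ge\frac c{\sqrt N}\tag{7}$$

*for every $p\in\mathcal P_B$ that equals $q_R$ on $Q$. The constants do not depend on $R$, $z$ or $p$.*

Throughout the section, $R$ is large and all bounds are uniform in $R$ and in $z\in[1,2]$.

### 4.1 Rescaling

Identify $Q$ with a cube in $\mathbb T$, and dilate $\mathbb T$ to $\mathbb T_R=\mathbb R^d/R\mathbb Z^d$. For $u=N^{-1/2}\sum_\xi\hat u(\xi)e^{\mathrm i\xi\cdot y}$, with $\xi\in(2\pi/R)\mathbb Z^d$, put

$$\|u\|_{\pm m}^2=\sum_\xi(1+|\xi|^2)^{\pm m}|\hat u(\xi)|^2.$$

Let $A:H^m\to H^{-m}$ be the Fourier multiplier $a_R(\xi)=\tau a(R\xi)$. Since $d<2m$, (2) gives

$$a_R(\xi)\ge c|\xi|^{2m},\qquad|\partial^\alpha a_R(\xi)|\le C(1+|\xi|)^{2m}\quad(|\alpha|\le d).\tag{8}$$

In this section, $i$ and $k$ denote points of the lattice $\mathbb Z^d/R\mathbb Z^d$. The discrete Parseval identity reads

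$$\sum_k|u(k+y)|^2=\sum_{\xi\in[-\pi,\pi)^d}\Big|\sum_{\nu\in\mathbb Z^d}\hat u(\xi+2\pi\nu)e^{\mathrm i(\xi+2\pi\nu)\cdot y}\Big|^2.$$

Fix $0<\beta<\min(1,m-d/2)$. The Cauchy–Schwarz inequality gives

$$\sum_k|u(k+y)|^2\le C\|u\|_m^2,\qquad\sum_k|u(k+y)-u(k+y')|^2\le C|y-y'|^{2\beta}\|u\|_m^2.\tag{9}$$

Let $V_0\subset H^m$ consist of the functions that vanish on the lattice. For $u\in V_0$ we have $\hat u(\xi)=-\sum_{\nu\ne0}\hat u(\xi+2\pi\nu)$. Applying Cauchy–Schwarz for $\xi\in[-\pi,\pi)^d$ and using (8), we get $\langle Au,u\rangle\ge c\|u\|_m^2$ on $V_0$. Hence there is a uniformly bounded operator $G_\infty:H^{-m}\to V_0$ with $\langle AG_\infty F,v\rangle=\langle F,v\rangle$ for all $v\in V_0$.

For a bounded operator $G:H^{-m}\to H^m$, we write $G(y,y')$ for its kernel, obtained by applying $G$ to the point mass at $y'$.

### 4.2 A Spectral Gap

For a small $\delta>0$, put $M=\delta^{-\beta/2}$ and

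$$q_0=\delta+M\delta^{-d}\sum_k\mathbf 1_{k+[0,\delta]^d}.$$

Let $y_0=(1/2,0,\dots,0)$ and $\mathfrak h=L^2([0,1]^d)$. Define $J_k:H^m\to\mathfrak h$ by $(J_ku)(y)=u(k+y_0+\delta y)$.

**Lemma 9** *There are $\delta\in(0,1/4)$ and $c_*,C_*>0$, depending only on the symbol, such that:*

1. *$G_z=(A-zq_0)^{-1}:H^{-m}\to H^m$ exists and is uniformly bounded;*
2. *$T_*=zJ_0G_zJ_0^*$ has a simple largest eigenvalue $t_*\in[c_*,C_*]$, and its other eigenvalues are at most $t_*/2$;*
3. *the corresponding unit eigenvector $v_*$ and the $\mathbb Z^d$-periodic function $w_z=G_z1$ satisfy $|\langle J_0w_z,v_*\rangle|\ge c_*$ and $\|w_z\|_\infty\le C_*$.*

**Proof.** Take $\phi\in C_c^\infty((-1/4,1/4)^d)$ with $\phi(0)=1$. Put $\Phi\alpha=\sum_k\alpha_k\phi(\cdot-k)$ and $\Psi=\Phi-G_\infty A\Phi$. Then $\Psi:\ell^2\to H^m$ is uniformly bounded, $(\Psi\alpha)(k)=\alpha_k$, and the range of $\Psi$ is an $A$-orthogonal complement of $V_0$.

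The form $\langle Au,v\rangle-zM\sum_ku(k)v(k)$ is block diagonal in this decomposition. For large $M$, its inverse is

$$G_\infty+\Psi(\Psi^*A\Psi-zM)^{-1}\Psi^*=G_\infty+O(1/M).$$

By (9), this form differs from $A-zq_0$ by $O(\delta+M\delta^\beta)$ in norm. A Neumann series gives $G_z=G_\infty+O(\delta^{\beta/2})$, which proves the first claim.

By (9) again,

$$T_*=zG_\infty(y_0,y_0)\,1\otimes1+O(\delta^{\beta/2})$$

in operator norm. The number $G_\infty(y_0,y_0)=\sup_{v\in V_0}v(y_0)^2/\langle Av,v\rangle$ is bounded above, and the choice $v=\phi(\cdot-y_0)$ bounds it below. This proves the second claim and shows that $v_*=1+O(\delta^{\beta/2})$, up to sign.

For the third claim, consider

$$w_\infty(y)=b_0\sum_{\nu}\frac{1-\cos(2\pi\nu\cdot y)}{a_R(2\pi\nu)},\qquad b_0=\frac{a_R(0)^{-1}}{\sum_\nu a_R(2\pi\nu)^{-1}}\ge c.$$

This function lies in $V_0$, and $Aw_\infty-1$ is a sum of point masses on the lattice. Thus $w_\infty=G_\infty1$. All terms of the series are nonnegative, and the term $\nu=(1,0,\dots,0)$ gives $w_\infty(y_0)\ge c$.

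Now $\|1\|_{-m}=\sqrt N$, and both $w_z$ and $w_\infty$ are periodic. So (9) shows that $w_z$ is bounded, that $\|w_z-w_\infty\|_\infty\le C\delta^{\beta/2}$, and that $w_\infty$ is uniformly Hölder continuous. Hence $J_0w_z=w_\infty(y_0)+O(\delta^{\beta/2})$, and the claim follows for small $\delta$. ∎

From now on $\delta$ is fixed. Choose a smooth function $\chi_1$ supported in $Q/2$ and equal to $1$ near $Q/4$, and put $\tilde\chi_1(y)=\chi_1(y/R)$. Distances below are taken on $\mathbb T_R$.

**Lemma 10** *For all $y,y'$,*

$$\sum_k(1+|k+y-y'|)^{2d}\,G_z(k+y,y')^2\le C,\qquad\|G_z(\cdot,y')\|_{L^1}\le C.\tag{10}$$

*If $y'/R\in Q/4$, then $\|(1-\tilde\chi_1)G_z(\cdot,y')\|_m\le C/N$.*

**Proof.** Let $e$ be a coordinate vector, and let $A_t$ be the multiplier $a_R(\xi+te)$. By (8) and Lemma 9, $(A_t-zq_0)^{-1}$ exists for $|t|\le2\pi d/R$, and its first $d$ derivatives in $t$ are uniformly bounded from $H^{-m}$ to $H^m$.

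For $t=2\pi j/R$ with $j$ an integer, this inverse has kernel $e^{-\mathrm it\,e\cdot(y-y')}G_z(y,y')$. Taking the $d$-th finite difference over $j=0,\dots,d$ gives

$$\|h_e\,G_z(\cdot,y')\|_m\le CR^{-d},\qquad h_e(y)=\big(e^{-2\pi\mathrm i\,e\cdot(y-y')/R}-1\big)^d.$$

Since $\max_e|h_e(y)|\ge c(|y-y'|/R)^d$, (9) yields the first bound in (10). Integrating it over $y\in[0,1]^d$ and using Cauchy–Schwarz yields the second.

For the last claim, write

$$1-\tilde\chi_1=\sum_e\frac{(1-\tilde\chi_1)\overline{h_e}}{\sum_{e'}|h_{e'}|^2}\,h_e.$$

The denominator is bounded below on the support of $1-\tilde\chi_1$. Each fraction therefore has uniformly bounded derivatives of every order, and is a bounded multiplier on $H^m$. ∎

### 4.3 Random Defects

For a large integer $\Delta$, define the set of *sites*

$$\mathcal I=\{k\in\Delta\mathbb Z^d:\ k+[0,1]^d\subset R\cdot(Q/4)\}.$$

Until $\Delta$ is fixed in Lemma 13, constants do not depend on it, although the threshold for $R$ may. Let $\omega_k$, $k\in\mathcal I$, be independent and uniform on $[c_*/2,2C_*]$. Put

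$$q=q_0+\delta^{-d}\sum_{k\in\mathcal I}\omega_k^{-1}\mathbf 1_{k+y_0+[0,\delta]^d}.$$

Then $1/B_1\le q\le B_1$, with $B_1$ depending only on the symbol. As a multiplication operator, $q=q_0+\sum_k\omega_k^{-1}J_k^*J_k$.

On $\mathfrak h^{\mathcal I}$, consider the self-adjoint block operators

$$T=(T_{ki}),\quad T_{ki}=zJ_kG_zJ_i^*,\qquad H=\operatorname{diag}(\omega_k)-T.$$

By periodicity, $T_{kk}=T_*$. By (10), all blocks have bounded Hilbert–Schmidt norm and $\sum_k|k-i|^{2d}\|T_{ki}\|_{HS}^2\le C$. Hölder's inequality then gives

$$\sum_{k\in\mathcal I\setminus\{i\}}\|T_{ki}\|_{HS}^{3/4}\le C\Big(\sum_{k\in\mathcal I\setminus\{i\}}|k-i|^{-6d/5}\Big)^{5/8}\le C\Delta^{-3d/4}.\tag{11}$$

For $\Lambda\subset\mathcal I$, let $\mathcal G^\Lambda$ be the inverse of the restriction of $H$ to $\Lambda$. For $l\in\Lambda$ and $\Lambda'=\Lambda\setminus\{l\}$, the Schur complement formulas are

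$$\mathcal G^\Lambda_{ll}=\big(\omega_l-T_*-T_{l\Lambda'}\mathcal G^{\Lambda'}T_{\Lambda'l}\big)^{-1},\qquad\mathcal G^\Lambda_{\Lambda'l}=\mathcal G^{\Lambda'}T_{\Lambda'l}\,\mathcal G^\Lambda_{ll}.\tag{12}$$

The operator subtracted from $\omega_l$ is compact and does not depend on $\omega_l$. By induction on $|\Lambda|$, all these inverses exist almost surely. For $i\notin\Lambda$ and any $k\in\mathcal I$, put

$$\Gamma^\Lambda_{ki}=T_{ki}\mathbf 1_{k\ne i}+T_{k\Lambda}\mathcal G^\Lambda T_{\Lambda i}.$$

**Lemma 11** *For large $\Delta$ there is a symmetric matrix $(\pi_{ki})$, with row sums at most $C\Delta^{-3d/4}$, such that $\mathbb E\|\Gamma^\Lambda_{ki}\|^{3/4}\le\pi_{ki}$ for all $\Lambda$, all $i\notin\Lambda$ and all $k$.*

**Proof.** Iterating (12) expresses $T_{k\Lambda}\mathcal G^\Lambda T_{\Lambda i}$ as the finite sum, over $r\ge1$ and distinct $i_1,\dots,i_r\in\Lambda$, of

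$$T_{ki_r}\mathcal G^{\Lambda_r}_{i_ri_r}T_{i_ri_{r-1}}\cdots T_{i_2i_1}\mathcal G^{\Lambda_1}_{i_1i_1}T_{i_1i},\qquad\Lambda_j=\Lambda\setminus\{i_1,\dots,i_{j-1}\}.$$

Only $\mathcal G^{\Lambda_1}_{i_1i_1}$ depends on $\omega_{i_1}$. Integrate that variable using Lemma 15, with $X$ the product to its left and $Y=T_{i_1i}$. Then integrate $\omega_{i_2}$ in the same way, and so on. The $3/4$-moment of the term is at most $C_1^r$ times the product of the numbers $\|T_{\cdot\cdot}\|_{HS}^{3/4}$ along the path.

Let $\Theta_{ki}=\|T_{ki}\|_{HS}^{3/4}\mathbf 1_{k\ne i}$. Only the leftmost block of a path can be diagonal. Since $x\mapsto x^{3/4}$ is subadditive, we may take

$$\pi=\Theta+(\Theta+CI)\sum_{r\ge1}(C_1\Theta)^r.$$

By (11), the series converges for large $\Delta$ and has the stated row sums. ∎

### 4.4 Overlap with the Target

Put $\tilde g(y)=(g\mathbf 1_Q)(y/R)$ and $\gamma_k=J_kG_z\tilde g\in\mathfrak h$. These vectors are deterministic.

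**Lemma 12** *There is $c_1\in(0,1)$, independent of $\Delta$, such that for large $R$ we have $\sum_{k\in\mathcal I}\|\gamma_k\|^2\le|\mathcal I|/c_1$, and the set*

$$\mathcal I_1=\{k\in\mathcal I:\ |\langle\gamma_k,v_*\rangle|\ge c_1,\ \|\gamma_k\|\le1/c_1\}$$

*has at least $c_1|\mathcal I|$ elements.*

**Proof.** Let $g_1$ be a real trigonometric polynomial on $\mathbb T$, and put $\tilde g_1=g_1(\cdot/R)$. By (8), the commutator $[A,\tilde g_1]$ has norm $O(1/R)$ from $H^m$ to $H^{-m}$. Moreover,

$$(A-zq_0)(\tilde g_1w_z)=\tilde g_1+[A,\tilde g_1]w_z,\qquad\|w_z\|_m\le C\sqrt N.$$

Applying $G_z$ and then (9), we obtain

$$\sum_k\|\gamma_k-g_1(k/R)J_0w_z\|^2\le CN\|g\mathbf 1_Q-g_1\|_{L^2}^2+o(N).\tag{13}$$

Given $\Delta$ and $\eta>0$, choose $g_1$ so that $\|g\mathbf 1_Q-g_1\|_{L^2}^2\le\eta$ and the right side of (13) is at most $\eta|\mathcal I|$ for large $R$. The points $k/R$, $k\in\mathcal I$, become equidistributed in $Q/4$. Together with (13), this proves the first claim.

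Since $Q$ is active, there is $\alpha>0$ such that $3\alpha\le|g|\le1/\alpha$ on a fraction at least $3\alpha$ of $Q/4$. For small $\eta$ and large $R$, a fraction at least $2\alpha$ of the sites satisfy $2\alpha<|g_1(k/R)|<2/\alpha$. By (13), the summand there exceeds $(c_*\alpha)^2$ for a fraction at most $\alpha$ of the sites, if $\eta$ is small. By Lemma 9, the remaining sites satisfy $|\langle\gamma_k,v_*\rangle|\ge c_*\alpha$ and $\|\gamma_k\|\le C/\alpha$. ∎

### 4.5 A Localized Mode at a Prescribed Level

**Lemma 13** *One can fix $\Delta$ so that the following holds for large $R$ and each $z\in[1,2]$. With probability at least $c$, there is $v\in\mathfrak h^{\mathcal I}$ with*

$$\sum_k\|v_k\|\le2,\qquad\sum_k\|(Hv)_k\|\le\frac1N,\qquad\Big|\sum_k\langle\gamma_k,v_k\rangle\Big|\ge\frac{c_1}2.\tag{14}$$

**Proof.** *Step 1: Quiet sites.* Write $\Gamma_{ki}=\Gamma^{\mathcal I\setminus\{i\}}_{ki}$. For a small $\epsilon>0$, call $i\in\mathcal I_1$ *quiet* if

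$$\sum_{k\in\mathcal I}(1+\|\gamma_k\|)\|\Gamma_{ki}\|\le\epsilon.$$

This event does not involve $\omega_i$.

If $i$ is quiet, Lemma 9 shows that the largest eigenvalue $t_i$ of $T_*+\Gamma_{ii}$ is within $\epsilon$ of $t_*$, and has a unit eigenvector $v_i$ with $\|v_i-v_*\|\le C\epsilon$. Extend $v_i$ to $\Lambda=\mathcal I\setminus\{i\}$ by $v_\Lambda=\mathcal G^\Lambda T_{\Lambda i}v_i$. Then

$$(Hv)_i=(\omega_i-t_i)v_i,\qquad (Hv)_k=0\quad\text{and}\quad\omega_kv_k=\Gamma_{ki}v_i\quad(k\ne i).$$

In particular, $\sum_{k\ne i}(1+\|\gamma_k\|)\|v_k\|\le2\epsilon/c_*$. Fix $\epsilon\le c_*/4$ so small that the first and third conditions in (14) hold and $\|v_i-v_*\|\le1/10$.

It remains to show that, with probability at least $c$, one of the events

$$\mathcal E_i=\{i\text{ is quiet and }|\omega_i-t_i|\le1/N\},\qquad i\in\mathcal I_1,$$

occurs. Let $X$ be the number of them that occur.

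*Step 2: First moment.* By Markov's inequality and Lemmas 11 and 12,

$$\sum_{i\in\mathcal I_1}\mathbb P(i\text{ is not quiet})\le\epsilon^{-3/4}\sum_k(1+\|\gamma_k\|)^{3/4}\sum_i\pi_{ki}\le C\Delta^{-3d/4}|\mathcal I|.$$

Fix $\Delta$ so that this is at most $c_1|\mathcal I|/2$. Given all variables except $\omega_i$, the event $\mathcal E_i$ has probability of order $1/N$ if $i$ is quiet, and probability zero otherwise. Since $|\mathcal I|\asymp N$, we get $c\le\mathbb EX\le C$.

*Step 3: Second moment.* Let $i\ne k$ and $\Lambda=\mathcal I\setminus\{i,k\}$. The objects

$$\Sigma=T_*+\Gamma^\Lambda_{kk},\qquad\varrho=1/N+\|\Gamma^\Lambda_{ki}\|$$

depend on neither $\omega_i$ nor $\omega_k$. On $\mathcal E_k$, let $v$ be the vector built in Step 1 from the site $k$. Eliminating $v_\Lambda$ by means of $(Hv)_\Lambda=0$ gives

$$(Hv)_k=(\omega_k-\Sigma)v_k-\Gamma^\Lambda_{ki}v_i.$$

As $\|v_i\|\le1$, it follows that $\|(\omega_k-\Sigma)v_k\|\le\varrho$.

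Thus the spectral component of $v_k$ outside $[\omega_k-10\varrho,\omega_k+10\varrho]$ has norm at most $1/10$, and that of $v_*$ has norm at most $1/5$. This interval therefore contains the smallest median $t_{\rm med}$ of the spectral measure of $\Sigma$ at $v_*$. In other words,

$$\mathcal E_k\subset\{|\omega_k-t_{\rm med}|\le10\varrho\},$$

and $t_{\rm med}$ depends on neither $\omega_i$ nor $\omega_k$. Integrating first over $\omega_i$ and then over $\omega_k$, we find

$$\mathbb P(\mathcal E_i\cap\mathcal E_k)\le\frac CN\,\mathbb E\min(1,\varrho)\le\frac CN\Big(\frac1N+\pi_{ki}\Big).$$

Summing over $i\ne k$ gives $\mathbb EX^2\le C$. Hence $\mathbb P(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$. ∎

**Proof of Proposition 8.** The law of $\omega$ does not depend on $z$. Averaging Lemma 13 over the $N$ values $z=1+l/N$ gives one realization of $\omega$ for which (14) can be satisfied for at least $cN$ of them. Let $Z$ be this set of values, and put $q_R(x)=q(Rx)$ on $Q$.

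For $z\in Z$, let $u=zG_z\sum_kJ_k^*v_k$. Then $J_ku=(Tv)_k$, so

$$(A-zq)u=z\sum_k\omega_k^{-1}J_k^*(Hv)_k,\qquad\int\tilde gu=z\sum_k\langle\gamma_k,v_k\rangle.$$

Put $u'=\tilde\chi_1u$. Lemma 10 gives $\|u-u'\|_m\le C/N$, while $\|\tilde g\|_{L^2}\le C\sqrt N$. By (10) and (14), for large $R$,

$$\|u'\|_m+\|u'\|_{L^1}\le C,\qquad\|(A-zq)u'\|_{-m}\le\frac CN,\qquad\Big|\int\tilde gu'\Big|\ge c.$$

Define $U_z(x)=\sqrt N\,u'(Rx)$ on $Q$, and extend it by zero. It is supported in $Q/2$, and $\|U_z\|_{L^1}\le C/\sqrt N$. The first bound in (7) follows by scaling. The third follows from $\langle f_\rho,U_z\rangle_K=\int gU_z$.

For the second bound, take $V\in\mathcal H_K$ with $\|V\|_\rho^2+\tau\|V\|_K^2\le1$. Let $\chi_2$ be the cutoff of Lemma 16, and put $v'(y)=N^{-1/2}(\chi_2V)(y/R)$. Then $\|v'\|_m\le C$. Since $p=q_R$ on $Q$, Lemma 16 gives

$$\big|\tau\langle U_z,V\rangle_K-z\langle U_z,V\rangle_\rho\big|\le|\langle(A-zq)u',v'\rangle|+C\tau\|U_z\|_{L^1}\|V\|_K\le\frac CN+CR^{-m-d/2}.$$

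This is at most $C/N$ because $m>d/2$. Taking the supremum over $V$ completes the proof. ∎

## 5. Proofs of Main Results

Set $B_0=\max\{B_1,2|\mathcal X|,2/|\mathcal X|\}$ and $R=\lceil n^{1/(4m+d)}\rceil$. Then

$$N\asymp n^{s/(2+s)},\qquad\tau^2\asymp N/n\asymp n^{-2/(2+s)}.$$

Let $Q$ be active, and let $p\in\mathcal P_B$ be any density equal to $q_R$ on $Q$. The lower bounds below hold for every such $p$, with constants that may depend on $Q$. For $p_n$, we fix a small active cube and extend $q_R$ by the constant that makes the total mass one. This density lies in $\mathcal P_B$ if the cube is small enough.

Put $t_0=1/(n\log n)$ and

$$\Xi_t=\|(L_K+tI)^{-1/2}(L_{K,D}-L_K)(L_K+tI)^{-1/2}\|.$$

Let $\Omega$ be the event that the inputs are distinct, $\Xi_\tau\le1/N$ and $\Xi_{t_0}\le1/4$. Since $s<1$, both $n/N^3$ and $nt_0^s$ exceed a positive power of $n$. Lemma 17 therefore gives $\mathbb P(\Omega)\ge1-n^{-3}$ for large $n$.

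**Proof of Theorem 6.** On $\Omega$, the bounds (7) remain true with $L_{K,D}$ in place of $L_K$, after a change of constants. Define

$$W_j=\frac{\langle f_\rho,\psi_j\rangle_K^2}{\mu_j+\tau},\qquad\eta_j=\frac\tau{\mu_j+\tau},\qquad\zeta_z=\frac z{1+z},\qquad\kappa_{jz}=\frac1{1+N^2(\eta_j-\zeta_z)^2}.$$

Since $|\langle f_\rho,V\rangle_K|\le\sqrt B\|g\|_{L^2}\|V\|_\rho$ for all $V$, we have $\sum_jW_j\le2B\|g\|_{L^2}^2$. The points $\zeta_z$ lie in $[1/2,2/3]$ and are $1/(9N)$-separated. Hence

$$\sum_{z\in Z}\kappa_{jz}\le\sum_{z\in Z}\kappa_{jz}^{3/4}\le C.$$

The identity $z\mu_j-\tau=(1+z)(\mu_j+\tau)(\zeta_z-\eta_j)$ and the first two bounds in (7) give

$$\sum_j(\mu_j+\tau)\,\kappa_{jz}^{-1}\langle U_z,\psi_j\rangle_K^2\le C.$$

By Cauchy–Schwarz and the third bound in (7), $\sum_jW_j\kappa_{jz}\ge c/N$ for each $z\in Z$. Therefore

$$\sum_{z\in Z}\Big(\sum_jW_j\kappa_{jz}\Big)^{3/4}\ge cN^{1/4}.\tag{15}$$

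For a large constant $C_2$, let $\mathcal S$ be the set of $j$ with $W_j\le C_2/N$ and $\eta_j\in[1/4,3/4]$. By subadditivity, the left side of (15) is at most the sum of three contributions.

- Indices with $W_j>C_2/N$ contribute at most $C\sum_{W_j>C_2/N}W_j^{3/4}\le C(N/C_2)^{1/4}$.
- Indices with $\eta_j\notin[1/4,3/4]$ have $\kappa_{jz}\le C/N^2$, and contribute at most $CN^{-1/2}$.
- By Hölder's inequality, indices in $\mathcal S$ contribute at most $CN^{1/4}(\sum_{j\in\mathcal S}W_j)^{3/4}$.

For large $C_2$ and $n$, this forces $\sum_{j\in\mathcal S}W_j\ge c$. For $j\in\mathcal S$ we have $\tau/3\le\mu_j\le3\tau$, and so $\theta_j^2=\mu_j(\mu_j+\tau)W_j\asymp\tau^2W_j$. This gives (6). ∎

**Proposition 14** *Condition on inputs in $\Omega$. For large $n$, every invariant algorithm satisfies*

$$\mathbb P\big(\|f_D-f_\rho\|_D^2\ge cN/n\big)\ge1-e^{-cN},\qquad\mathbb P\big(\|f_D-f_\rho\|_\rho^2\ge cN/n\big)\ge1/3.$$

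**Proof.** *Step 1: The signs cannot be recovered.* We have $b_D=\sum_{\mu_j>0}\sqrt{\mu_j}\,Y_j\psi_j$, with independent $Y_j\sim\mathcal N(\theta_j,\sigma^2/n)$. Let $O_\varepsilon$ multiply $\psi_j$ by $\varepsilon_j=\operatorname{sign}Y_j$ and fix the null space of $L_{K,D}$. It is unitary and commutes with $L_{K,D}$.

By invariance, we may realize $f_D$ as $O_\varepsilon F$, where

$$F=\mathcal A\Big(L_{K,D},\sum_{\mu_j>0}\sqrt{\mu_j}\,|Y_j|\psi_j\Big)$$

is independent of the signs given the magnitudes $|Y_j|$. Given $F$ and the magnitudes, the signs are independent, and $\varepsilon_j$ takes each of its two values with probability at least

$$\varpi_j=\big(1+\exp(2n|\theta_jY_j|/\sigma^2)\big)^{-1}.$$

The $\varpi_j$ are independent. For $j\in\mathcal S$ we have $n\theta_j^2\le C$, so $\mathbb E\varpi_j\ge c$.

Let $W=\sum_{j\in\mathcal S}\theta_j^2\,\mathbf 1\{\theta_j\langle f_D,\psi_j\rangle_K\le0\}$. By (6),

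$$\mathbb Ee^{-nW}\le\prod_{j\in\mathcal S}\big(1-\mathbb E\varpi_j\,(1-e^{-n\theta_j^2})\big)\le\exp\Big(-cn\sum_{j\in\mathcal S}\theta_j^2\Big)\le e^{-2c_2N}$$

for some $c_2>0$. Hence $W\ge c_2N/n$ with probability at least $1-e^{-c_2N}$.

Let $P$ be the orthogonal projection onto the span of the $\psi_j$ with $\mu_j\ge t_0$. This includes all $j\in\mathcal S$, so

$$\|f_D-f_\rho\|_D^2\ge\|P(f_D-f_\rho)\|_D^2\ge W.$$

This proves the first claim.

*Step 2: Change of norm.* The bound $\Xi_{t_0}\le1/4$ means that

$$\big|\,\|V\|_D^2-\|V\|_\rho^2\,\big|\le\tfrac14\big(\|V\|_\rho^2+t_0\|V\|_K^2\big),\qquad V\in\mathcal H_K.\tag{16}$$

It follows that $\|V\|_D^2\le2\|V\|_\rho^2$ on the range of $P$, and that $\|(I-P)f_\rho\|_\rho^2\le2t_0\|f_\rho\|_K^2$. With probability $1-o(1)$, therefore,

$$\|Pf_D-f_\rho\|_\rho\ge\sqrt{W/2}-\sqrt{2t_0}\,\|f_\rho\|_K\ge c_3\sqrt{N/n}.\tag{17}$$

*Step 3: The remaining components cannot compensate.* Let $O=2P-I$. By invariance, the law of $Of_D$ under the target $f_\rho$ is the law of $f_D$ under the target $Of_\rho$. The two Gaussian laws of the labels are at total variation distance at most

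$$\sqrt n\,\|Of_\rho-f_\rho\|_D/\sigma\le2\sqrt{nt_0}\,\|f_\rho\|_K/\sigma=o(1).$$

So the laws of $f_D$ and $Of_D$ are at distance $o(1)$.

Since $Pf_D=(f_D+Of_D)/2$, (17) forces at least one of $f_D$ and $Of_D$ to be at distance at least $c_3\sqrt{N/n}$ from $f_\rho$. This therefore happens to $f_D$ with probability at least $1/2-o(1)$, uniformly over algorithms. ∎

**Proof of Theorem 2.** The lower bound follows from Proposition 14.

For the upper bound, let $p\in\mathcal P_B$ be arbitrary and put $t=\lambda/k$. Write $f_\rho=L_Kh$ with $h=g/p$. By (1), $f^{(k)}_{D,\lambda}=\varphi(L_{K,D})b_D$, where

$$r(\mu):=1-\mu\varphi(\mu)=(1+\mu/\lambda)^{-k}\le\frac t{\mu+t},\qquad0\le\varphi(\mu)\le\frac2{\mu+t}.$$

If $\Xi_t\le1/2$, then $L_K+tI\preceq2(L_{K,D}+tI)$. The conditional bias then satisfies

$$\|r(L_{K,D})f_\rho\|_\rho\le\sqrt2\,t\,\|(L_{K,D}+tI)^{-1/2}f_\rho\|_K\le2t\|h\|_\rho.\tag{18}$$

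By Lemma 17, the conditional variance is at most

$$\frac{8\sigma^2}n\operatorname{Tr}\big[L_{K,D}(L_{K,D}+tI)^{-1}\big]\le\frac{16\sigma^2}n\sup_x\|(L_K+tI)^{-1/2}K_x\|_K^2\le\frac{Ct^{-s}}n.$$

For $t\asymp n^{-1/(2+s)}$, the event $\Xi_t>1/2$ has probability at most $n^{-3}$. The conditional risk is always at most $C(1+1/(nt^2))\le Cn$. Combining these bounds gives (5). ∎

**Proof of Theorem 5.** Apply the first bound of Proposition 14 to each algorithm and take a union bound. By (16), with $V=f_D-f_\rho$,

$$\|V\|_D^2\le2\|V\|_\rho^2+t_0\|V\|_K^2.$$

Under the stated norm condition, the last term is $o(N/n)$. ∎

**Proof of Theorem 4.** Fix $p$ and $\eta\in(0,1)$. The range of $L_K$ is dense in $L^2$, so we can write $f_\rho=L_Kf_0+L_Kh_2$ with $f_0=L_Kh_1$ and $\|h_2\|_\rho\le\eta$. Use BKRR with $k=2$ and $\lambda=2t$, and decompose

$$L_Kf_0=L_{K,D}f_0+(L_K-L_{K,D})f_0.$$

We have $\mu(\mu+t)r(\mu)\le4t^2$, $(\mu+t)r(\mu)^2\le t$ and $\mathbb E\|(L_K-L_{K,D})f_0\|_K^2\le C_\eta/n$. Arguing as in (18), for $t\asymp n^{-1/(2+s)}$ we obtain

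$$\mathcal R_n(p)\le C\big(\eta^2t^2+t^{-s}/n\big)+C_\eta\big(t^4+t/n\big)+Cn^{-2}.$$

The choice $t=\eta^{-1/2}n^{-1/(2+s)}$ gives $\limsup_n n^{2/(2+s)}\mathcal R_n(p)\le C(\eta+\eta^{s/2})$. Letting $\eta\to0$ proves the first claim.

For the second claim, let $\mathcal O_j$ be the interior, in $\mathcal P_B$, of

$$\{p:\ \mathcal R_n(p)\ge j\,\epsilon_n\,n^{-2/(2+s)}\text{ for some }n\ge j\}.$$

By Baire's theorem, it suffices to show that each $\mathcal O_j$ is dense.

Take $p_0\in\mathcal P_B$. After mixing in a small multiple of the uniform density, we may assume that $p_0$ is bounded away from $1/B$ and $B$. Choose a small active cube $Q$. Let $\tilde p_n$ equal $q_R$ on $Q$ and a normalizing multiple of $p_0$ elsewhere. If $Q$ is small enough, then $\tilde p_n\in\mathcal P_B$ and $\|\tilde p_n-p_0\|_{L^1}\le2B|Q|$ for all large $n$.

Let $\Omega$ be the event defined from $\tilde p_n$. If $p'\in\mathcal P_B$ and $\|p'-\tilde p_n\|_{L^1}<1/(2n)$, then $\Omega$ has probability at least $1/2$ under $p'$. Proposition 14 is conditional on the inputs, and the norms $\|\cdot\|_\rho$ are uniformly equivalent over $\mathcal P_B$. Hence $\mathcal R_n(p')\ge c(Q)\,n^{-2/(2+s)}$ for all such $p'$.

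For large $n$ we have $j\epsilon_n\le c(Q)$, so $\tilde p_n\in\mathcal O_j$. Since $Q$ can be taken arbitrarily small, $\mathcal O_j$ is dense. ∎

## Appendix A. Auxiliary Lemmas

**Lemma 15** *Let $\omega$ be uniform on a compact interval in $(0,\infty)$. Let $\Sigma$ be compact and self-adjoint, and let $X,Y$ be Hilbert–Schmidt. Then*

$$\mathbb E\|X(\omega-\Sigma)^{-1}Y\|_{HS}^{3/4}\le C_1\big(\|X\|_{HS}\|Y\|_{HS}\big)^{3/4},$$

*where $C_1$ depends only on the interval.*

**Proof.** For real $c_j$ and $s_j$, the set where $|\sum_jc_j/(x-s_j)|>t$ has Lebesgue measure at most $C\sum_j|c_j|/t$ (Loomis, 1946). Integrating this tail bound gives

$$\mathbb E\Big|\sum_j\frac{c_j}{\omega-s_j}\Big|^{3/4}\le C\Big(\sum_j|c_j|\Big)^{3/4}.$$

Fatou's lemma extends this from finite to infinite sums.

Let $(s_j,e_j)$ be a complete orthonormal eigensystem of $\Sigma$. Then

$$X(\omega-\Sigma)^{-1}Y=\sum_j\frac{Z_j}{\omega-s_j},\qquad Z_j=Xe_j\otimes Y^*e_j,\qquad\sum_j\|Z_j\|_{HS}\le\|X\|_{HS}\|Y\|_{HS}.$$

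Let $\mathsf W$ be an isonormal Gaussian process on the Hilbert–Schmidt operators, independent of $\omega$. Then $\|Z\|_{HS}^{3/4}$ is a fixed multiple of $\mathbb E|\mathsf W(Z)|^{3/4}$. Apply the scalar bound with $c_j=\mathsf W(Z_j)$, and then Jensen's inequality. ∎

Write $\langle\cdot,\cdot\rangle_a$ for the inner product of the periodic space (K2) with symbol $a$.

**Lemma 16** *Let $Q$ be a closed cube of side at most $1/2$ in the interior of $\mathcal X$. Let $\chi_2$ be smooth, supported in $Q$, and equal to $1$ near $Q/2$. For $U\in\mathcal H_K$ supported in $Q/2$ and any $V\in\mathcal H_K$,*

$$|\langle U,V\rangle_K-\langle U,\chi_2V\rangle_a|\le C\|U\|_{L^1}\|V\|_K.$$

**Proof.** In case (K3), the difference is $-\int UV$, and $\|V\|_\infty\le C\|V\|_K$.

For the other two cases, let $\mathsf A$ be the multiplier $a(\xi)$ on $\mathbb R^d$. By (2) and integration by parts, its convolution kernel is smooth and rapidly decreasing away from the origin. In case (K2), the difference is $\langle U,(1-\chi_2)V\rangle_a$. The two supports are separated, and the periodized kernel is bounded away from the diagonal, so the estimate follows.

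In case (K1), let $\bar V$ be the extension of $V$ to $\mathbb R^d$ of minimal norm. Then $\langle U,V\rangle_K=\langle\mathsf AU,\bar V\rangle$ and $\|\bar V\|_{L^2}\le C\|V\|_K$. The difference equals

$$\langle\mathsf AU,(1-\chi_2)\bar V\rangle-\sum_{\nu\ne0}\langle(\mathsf AU)(\cdot+\nu),\chi_2V\rangle.$$

Every term involves the convolution kernel only away from the origin, and its rapid decay gives the estimate. ∎

**Lemma 17** *Uniformly over $p\in\mathcal P_B$ and $t,\epsilon\in(0,1]$,*

$$\sup_x\|(L_K+tI)^{-1/2}K_x\|_K^2\le Ct^{-s},\qquad\mathbb P(\Xi_t>\epsilon)\le Ct^{-s}\exp(-c\,n\,t^s\epsilon^2).$$

**Proof.** The Gagliardo–Nirenberg inequality $\|V\|_\infty\le C\|V\|_{L^2}^{1-s}\|V\|_{H^m}^s$ gives

$$V(x)^2\le Ct^{-s}\big(\|V\|_\rho^2+t\|V\|_K^2\big).$$

This is the first claim.

For the second, we use the Bernstein inequality for self-adjoint operators (Minsker, 2017) in the following form. Let $\xi_i$ be i.i.d. vectors in a Hilbert space with $\|\xi_i\|^2\le\Upsilon$ and $c'\le\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$. Then, for $\epsilon\le1$,

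$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>\epsilon\Big)\le C\Upsilon\exp(-cn\epsilon^2/\Upsilon),$$

with constants depending only on $c'$. Apply it to $\xi_i=(L_K+tI)^{-1/2}K_{x_i}$, noting that $\|L_K\|$ is bounded below on $\mathcal P_B$. ∎
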